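# WHEN ORA FALLS BEHIND: THE SCALING LAW OF AN ONLINE LEARNING RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ORA sets the learning rate of a schedule-free (SF) optimizer from the norm of its pending update. In a small regression experiment, one ORA run follows the lower envelope of the fixed learning rate runs. We ask whether this survives when the loss obeys a power law, and show that it does not. For Gaussian linear regression with feature variances $i^{-a}$ and target energies $i^{-b}$, where $a>1$ and $1<b<2a$, we prove that the risk of ORA-Muon is almost surely $t^{-\nu+o(1)}$ with **$\nu=(b-1)/(a+b-1)$**. The result is global, and the exponent does not depend on the peak learning rate, the ORA coefficient, or the SF interpolation coefficient. Throughout this range, SF-Muon with a tuned fixed learning rate has a **strictly better exponent**. So does one decaying schedule that ignores the horizon. For $(a,b)=(3,4)$, ORA follows an inverse-square-root law while fixed learning rates attain $T^{-3/4}$.

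## 1 INTRODUCTION

Schedule-free training (Defazio et al., 2024) has no decay schedule, but its best learning rate still depends on the length of the run. *When Schedule-Free Fails* (Anonymous, 2026) proposes ORA to remove this dependence. ORA limits each new update to $\sqrt{Kc_t}$ times the norm of the pending update, the gap between the base and output iterates.

That paper reports that ORA follows the lower envelope of SF curves in a well-conditioned regression problem, and it extrapolates ORA's language model losses with an inverse-square-root law. Its convergence theorem is local and assumes exact gradients.

These observations raise a question. *Which scaling law does ORA select, and is it the law of the lower envelope?* We answer both parts in power-law linear regression. Theorem 1 determines the exponent of ORA, with matching upper and lower bounds at all large times. Theorem 2 shows that the envelope is better by a power of the training length. No constant $K$ closes this gap.

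The difficulty is that ORA's learning rate is random, need not decrease, and has no floor. A small pending update produces small steps, which could keep it small. Our main tool is that, over short windows, the norm of the pending update cannot rise substantially and then fall back. This rules out long stalls.

**Relation to prior work.** Existing SF guarantees include worst-case convex rates for tuned or Polyak steps (Defazio et al., 2024; Oikonomou et al., 2026) and nonconvex stationarity rates (Apte et al., 2026; Chae & Kim, 2026). They do not cover ORA. The closest adaptive rule is DoG (Ivgi et al., 2023), whose analysis uses a running maximum of the distance from initialization. ORA has a moving anchor and no running maximum. To our knowledge, its exact exponent has not been determined in any stochastic model.

In power-law regression, $(b-1)/b$ is the classical nonparametric exponent (Caponnetto & De Vito, 2007), which averaged SGD attains in a range of regimes (Dieuleveut & Bach, 2016). Our $\nu$ is the older capacity-independent exponent (Ying & Pontil, 2008). Bordelon & Mori (2026) and Li et al. (2026) optimize prescribed SGD schedules. The latter also prove a barrier for fixed nonincreasing schedules without averaging, which does not apply to ORA. The loss we find resembles that of the unweighted discrepancy principle (Blanchard & Mathé, 2012).

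Our window argument is inspired by self-contracted gradient curves (Daniilidis et al., 2010). We also use a loss-plus-kinetic Lyapunov function, as in Maddison et al. (2018), and the summation argument of Polyak & Juditsky (1992).

## 2 PENDING UPDATES IN POWER-LAW REGRESSION

Features $\varphi\in\ell^2$ have independent coordinates $\varphi_i\sim\mathcal N(0,\lambda_i)$. Labels are $\langle\varphi,w\rangle+\xi$, with independent noise $\xi\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. We assume

$$\lambda_i=i^{-a},\qquad \lambda_iw_i^2=i^{-b},\qquad a>1,\quad 1<b<2a. \tag{1}$$

The target $w$ need not lie in $\ell^2$. With $H=\operatorname{diag}(\lambda_i)$ and $\|v\|_H^2=\sum_i\lambda_iv_i^2$, the risk is $\mathcal R(X)=\frac12\|X-w\|_H^2$.

Fix $\beta\in[0,1)$ and put $\alpha=1-\beta$. We use uniform averaging, $c_t=1/t$. Starting from $X_1=P_1=0$, the SF iteration is

$$Y_t=X_t+\alpha P_t,\qquad X_{t+1}=X_t+c_t(P_t-\eta_tD_t),\qquad P_{t+1}=(1-c_t)(P_t-\eta_tD_t). \tag{2}$$

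The base iterate is $Z_t=X_t+P_t$. The base optimizer is Muon without internal momentum or weight decay, applied to the squared error of one fresh sample. The polar factor of a vector is its normalization, so

$$D_t=\operatorname{sign}\big(\langle\varphi_t,Y_t-w\rangle-\xi_t\big)\,\frac{\varphi_t}{\|\varphi_t\|}.$$

ORA uses $\eta_t=\eta_{\max}t/T_{\rm w}$ for $T_{\rm w}\ge2$ warmup steps. Since $\|D_t\|=1$, its rule afterward is

$$\boxed{\eta_t=\min\big\{\eta_{\max},\ \sqrt{Kc_t}\,\|P_t\|\big\}.} \tag{3}$$

Throughout, $0<\eta_{\max}\le\eta_0$, where $\eta_0=\eta_0(a,\sigma)$ is the stability constant defined after Lemma 1.

## 3 WHEN ORA FALLS BEHIND

### 3.1 The Scaling Law of ORA

Define

$$\gamma=\frac{b-1}{a},\qquad \theta=\frac1{1+\gamma},\qquad \nu=1-\theta=\frac{b-1}{a+b-1}.$$

**Theorem 1 (Scaling law of ORA).** *Under (1), for every $K>0$, $\beta\in[0,1)$, $T_{\rm w}\ge2$ and $\eta_{\max}\le\eta_0$, ORA-Muon almost surely satisfies*

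$$\mathcal R(X_t)=t^{-\nu+o(1)},\qquad \eta_t\le t^{-\nu+o(1)},\qquad \sum_{j<t}\eta_j=t^{1-\nu+o(1)}.$$

Thus ORA converges from a cold start and produces its own polynomial decay. At the level of exponents, this confirms the insensitivity to $\eta_{\max}$ observed by Anonymous (2026).

### 3.2 Comparison with the Lower Envelope

**Theorem 2 (Prescribed learning rates).** *Under (1), fix $g\in(0,1)$. Run (2) with either the fixed rate $\eta_t=\eta_{\max}T^{-g}$ or the schedule $\eta_t=\eta_{\max}t^{-g}$. For every $\varepsilon>0$, with probability tending to one,*

$$\mathcal R(X_T)\le T^{\varepsilon}\big(T^{-\gamma(1-g)}+T^{(1-g)/a-1}+T^{-3g}\big). \tag{4}$$

*In particular, $1-g=\min\{a/b,\ 3/(3+\gamma)\}$ gives $\mathcal R(X_T)\le3T^{-\mu+\varepsilon}$, where*

$$\mu=\frac{b-1}{\max\{b,\ a+(b-1)/3\}}>\nu .$$

ORA therefore needs at least $T^{\mu/\nu-o(1)}$ samples to match $T$ samples of tuned SF. For $(a,b)=(3,4)$, this is $T^{3/2-o(1)}$. When $2b\ge3a-1$, the exponent $\mu$ equals the classical $(b-1)/b$. The decaying schedule uses $a$ and $b$ but not $T$, so ignorance of the horizon does not explain the gap.

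**Why the exponents differ.** The following calculation is heuristic and is not used in the proofs. After total learning rate $\tau\approx t\eta_t$, coordinates with $\lambda_i\gg1/\tau$ have been learned, and the remaining risk is about $\tau^{-\gamma}$. The pending update is concentrated near $\lambda_i=1/\tau$, so $\|P_t\|^2\approx\tau^{1-\gamma}$. Rule (3) then forces

$$\tau^{-\gamma}\approx\tau/t .$$

The statistical error of the averaged output, however, is only $\tau^{1/a}/t$, the number of learned coordinates divided by $t$. ORA balances its bias against a much larger quantity. It measures the new update by a norm dominated by noise in the first few coordinates, although averaging already suppresses that noise.

## 4 CONCLUSION

In power-law regression, ORA has an exact scaling exponent that is insensitive to its hyperparameters and strictly worse than that of the fixed learning rate envelope. A loss curve that extrapolates well can therefore still fall increasingly far behind tuned baselines.

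Our results concern a linear model with one sample per step and no internal momentum. They make no claim about language models, and we do not prove that $\mu$ is the exact exponent of the envelope.

## A ESTIMATES COMMON TO BOTH METHODS

This appendix applies to ORA and to both schedules in Theorem 2.

### A.1 Notation and Identities

Write $x_t=X_t-w$, and define $y_t,z_t$ in the same way. Put $\tau_t=\sum_{j<t}\eta_j$ and $V_t=\sum_{j<t}\eta_j^2$. For $t\ge2$, iteration (2) gives

$$P_t=-\sum_{j<t}\frac{j-1}{t-1}\eta_jD_j,\qquad x_{t+1}-x_t=\frac{P_{t+1}}{t-1},\qquad y_{t+1}-y_t=-\alpha\eta_tD_t+\beta(x_{t+1}-x_t). \tag{5}$$

As in Anonymous (2026, Eq. 12), we have $x_{t+1}=(1-\kappa_t)x_t+\kappa_ty_{t+1}$ with $\kappa_t=1/(\alpha t+\beta)$. Hence

$$x_t=\sum_{u=2}^t\omega_{u,t}y_u,\qquad \sum_u\omega_{u,t}=1,\qquad 0\le\omega_{u,t}\le\frac Ct,\qquad \frac{\omega_{u+1,t}}{\omega_{u,t}}=1+\frac{\beta}{\alpha(u-1)}. \tag{6}$$

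Fix a sufficiently small $\varepsilon>0$, let $T$ be large depending on $\varepsilon$, and set

$$L=T^\varepsilon,\qquad L_i=(iT)^\varepsilon .$$

Constants $c,C>0$, including those in exponents, may depend on the model and hyperparameters, but not on $\varepsilon$, $T$ or $i$. Time indices are at most $T+1$. *With high probability* means outside an event of probability $O(T^{-\varepsilon/2})$.

Let $\Pi_\lambda$ project onto the coordinates with $\lambda_i\le\lambda$, and let $\Pi_\lambda^\perp$ be its complement. For $T^{-2}\le\lambda\le1$ and $k\in\{1,2\}$, (1) gives

$$\|\Pi_\lambda w\|_H^2\asymp\lambda^\gamma,\qquad \sum_{\lambda_i\le\lambda}L_i^2\lambda_i^k\le L^C\lambda^{k-1/a},\qquad \sum_iL_i^2\lambda_i\le CL^2. \tag{7}$$

The condition $b<2a$ is equivalent to $\gamma<2-1/a$, and it implies $\lambda_i\le w_i^2$.

### A.2 The Mean Direction and the Noise

**Lemma 1 (Mean direction).** *Let $D$ be the direction computed at error $y$. Then $\mathbb ED_i=m_i(y)\lambda_iy_i$, where, for constants $m_i^0\in[c,C]$,*

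$$\frac{c}{1+\|y\|_H}\le m_i(y)\le m_i^0,\qquad m_i^0-m_i(y)\le C\|y\|_H^2 .$$

*Moreover, $\mathbb E|D_i|^q\le C_q\lambda_i^{q/2}$ for every $q\ge2$. Finally, $\mathbb ED=\nabla F(y)$ for a convex function $F$ with $F(y)\ge c\|y\|_H$.*

*Proof.* All positive moments of $\|\varphi\|$ are finite. So are all negative moments, because $\|\varphi\|^2$ dominates $\lambda_k$ times a $\chi_k^2$ variable for every $k$. Hölder's inequality gives the moment bound.

Put $W=\sum_{j\ne i}\varphi_jy_j-\xi$. Averaging over the sign of $\varphi_i$ gives

$$\mathbb ED_i=\operatorname{sign}(y_i)\,\mathbb E\Big[\frac{|\varphi_i|}{\|\varphi\|}\mathbf 1\{|W|<|\varphi_iy_i|\}\Big].$$

The density $f$ of $\xi$ satisfies $f(0)-Cu^2\le f(u)\le f(0)$. Integrating over $\xi$ first and applying Hölder's inequality proves both comparisons with $m_i^0=2f(0)\,\mathbb E[\varphi_i^2/(\lambda_i\|\varphi\|)]$. If $y_i=0$, we set $m_i(y)=m_i^0$.

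For the lower bound, restrict the expectation to $1\le|\varphi_i|/\sqrt{\lambda_i}\le2$ and $\sum_{j\ne i}\varphi_j^2\le2\operatorname{tr}H$. The second event has probability at least $1/2$. Under a centered Gaussian measure, a symmetric slab and a symmetric convex set are positively correlated (Khatri, 1967), and this passes to the limit in the dimension. Therefore

$$|\mathbb ED_i|\ge c\sqrt{\lambda_i}\;\mathbb P\big(|W|<\sqrt{\lambda_i}|y_i|\big)\ge\frac{c\lambda_i|y_i|}{1+\|y\|_H}.$$

Finally, take $F(y)=\mathbb E\big[|\langle\varphi,y\rangle-\xi|/\|\varphi\|\big]$. Jensen's and the Cauchy–Schwarz inequalities give $F(y)\ge(\mathbb E|\langle\varphi,y\rangle|^{1/2})^2/\mathbb E\|\varphi\|=c\|y\|_H$. □

We set $\eta_0=1/\sup_im_i^0$, so that

$$k_{t,i}:=\alpha\eta_tm_i(y_t)\lambda_i\in[0,1].$$

Let $\zeta_t$ be $D_t$ minus its conditional mean given the past.

**Lemma 2 (A polynomial floor).** *With high probability, ORA satisfies $\|P_t\|\ge T^{-C}$ for all $t\ge3$.*

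*Proof.* Let $I=T^8$. Let $v$ be the unit vector along the restriction of the second sample $\varphi_2$ to the coordinates in $(I,2I]$. With high probability, the following hold:

- $\langle v,\varphi_2\rangle\ge c\sqrt{I\lambda_I}$.
- $T^{-1/2}\le\|\varphi_j\|\le T^{1/2}$ for every sample $j$.
- $|\langle v,\varphi_j\rangle|\le\sqrt{T\lambda_I}$ for every $j\ge3$, since these samples are independent of $v$.

Separating the term $j=2$ in (5) gives $(t-1)|\langle v,P_t\rangle|\ge\sqrt{\lambda_I}\,(cT^{7/2}-CT^3)$. □

**Lemma 3 (Noise).** *With high probability, for all $i$, all $s<t$, and all nondecreasing weights $f_j\in[0,1]$, which need not be adapted,*

$$\Big|\sum_{j=s}^{t-1}f_j\eta_j\zeta_{j,i}\Big|\le L_i\Big(\lambda_i\sum_{j=s}^{t-1}f_j\eta_j^2\Big)^{1/2}.$$

*The same holds with every $\eta_j$ replaced by $1$.*

*Proof.* First let $f_j=1$. The Burkholder–Rosenthal inequality (Burkholder, 1973) states that martingale differences $d_j$ satisfy, for $q\ge2$,

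$$\mathbb E\Big|\sum d_j\Big|^q\le C_q\,\mathbb E\Big(\sum\mathbb E[d_j^2\mid\text{past}]\Big)^{q/2}+C_q\sum\mathbb E|d_j|^q.$$

Since $\eta_j$ is predictable, we may stop the sum just before $\sum\eta_j^2$ exceeds a level $v$. By Lemma 1, the stopped sum has $q$th moment at most $C_q(\lambda_iv)^{q/2}$.

We have $\eta_j\ge T^{-C}$ for the prescribed schedules, and for ORA by Lemma 2. Thus $O(\log T)$ dyadic levels $v$ suffice. Markov's inequality and a union bound give failure probability at most $C_qT^2\log T\sum_i(iT)^{-\varepsilon q}$, which is small enough for large $q$.

For general weights, write $f_j=\int_0^1\mathbf 1\{f_j>u\}\,du$. Each level set is an interval, so Jensen's inequality finishes the proof. □

Let $\Phi(s,t)$ be diagonal with entries $\Phi_i(s,t)=\prod_{j=s}^{t-1}(1-k_{j,i})$. Unrolling (5) gives

$$y_t=\Phi(s,t)y_s+N(s,t)+\beta\sum_{j=s}^{t-1}\Phi(j+1,t)\frac{P_{j+1}}{j-1}, \tag{8}$$

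where $N(s,t)=-\alpha\sum_{j=s}^{t-1}\Phi(j+1,t)\eta_j\zeta_j$. Put $\bar Y=1+\max_t\|y_t\|_H$ and apply Lemma 3 with $f_j=\Phi_i(j+1,t)$. Since $\sum_jf_jk_{j,i}\le1$ and $\lambda_i\eta_j\le C\bar Yk_{j,i}$, we obtain

$$N_i(s,t)^2\le CL_i^2\min\Big\{\lambda_i\sum_{j=s}^{t-1}\eta_j^2,\ \ \bar Y\max_{s\le j<t}\eta_j\Big\}. \tag{9}$$

### A.3 Global Bounds

**Lemma 4 (Boundedness).** *With high probability, $\bar Y\le L^3$, and $m_i(y_t)\ge L^{-3}$ and $\|P_t\|\le L\sqrt t$ for all $i,t$.*

*Proof.* After warmup, write $\eta_t=h_t(\|P_t\|)$, where $h_t$ is constant for a prescribed schedule. In every case $h_t$ is nondecreasing and

$$h_{t+1}((1-c_t)u)\ge(1-c_t)^2h_t(u).$$

Define $\psi_t(P)=\int_0^{\|P\|}u/h_t(u)\,du$, which is concave as a function of $\|P\|^2$. A change of variables, followed by concavity, gives

$$\psi_{t+1}(P_{t+1})\le\psi_t(P_t-\eta_tD_t)\le\psi_t(P_t)-\langle P_t,D_t\rangle+\eta_t/2 .$$

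Convexity of $F$, (5), and $y_t-x_t=\alpha P_t$ give

$$F(x_t)-F(x_{t-1})\le\frac{\langle\nabla F(x_t),P_t\rangle}{t-2}\le\frac{\langle\nabla F(y_t),P_t\rangle}{t-2}.$$

Hence $U_t=F(x_{t-1})+\psi_t(P_t)/(t-2)\ge0$ satisfies

$$\mathbb E[U_{t+1}\mid\text{past}]\le U_t+\frac{\eta_{\max}}{2(t-2)}.$$

Its initial value, at $t=T_{\rm w}+1$ for ORA and at $t=3$ otherwise, is at most $C$. By the maximal inequality for nonnegative supermartingales, $U_t\le L$ up to time $T+2$, except with probability $C\log T/L$. Since $\psi_t(P)\ge\|P\|^2/(2\eta_{\max})$, this gives $\|x_t\|_H\le CL$ and $\|P_t\|\le L\sqrt t$.

Now let $t$ attain $\bar Y$, fix a small constant $\vartheta$, and set $s=t-\lceil\vartheta t\rceil$. We may assume that $t$ exceeds a large constant, since otherwise $\bar Y\le C$. By (7)–(9), for $s\le u\le t$,

$$\|y_u-\Phi(s,u)y_s\|_H\le e:=CL\sqrt{\bar Y}+C\vartheta\bar Y.$$

By (5),

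$$\sum_{u=s+1}^t\frac{y_u}{u-2}=\alpha(x_t-x_s)+\sum_{u=s+1}^t\frac{x_u}{u-2}.$$

The right side has $H$-norm at most $CL$, and the weights on the left sum to at least $\vartheta$. Since $\Phi_i(s,u)\ge\Phi_i(s,t)\ge0$, it follows that $\|\Phi(s,t)y_s\|_H\le CL/\vartheta+e$. Thus $\bar Y\le1+CL/\vartheta+2e$. For small $\vartheta$ this gives $\bar Y\le CL^2$, and Lemma 1 bounds $m_i$. □

All remaining arguments are deterministic on the events of Lemmas 2–4.

**Lemma 5 (Slow coordinates).** *Let $A_{t,i}=\max_{u\le t}|y_{u,i}|$.*

*(a) If $\lambda_i\tau_t\le1$, then $|X_{t,i}|\le C\big(\lambda_i\tau_t|w_i|+L_i\sqrt{\lambda_iV_t}\big)$.*

*(b) If $s\le t$ and $\lambda_i\tau_s\le1$, then $A_{t,i}\le C(t/s)^C\big(|w_i|+L_i\sqrt{\lambda_iV_t}\big)$.*

*Proof.* We have

$$Z_{u,i}=-\sum_{j<u}\eta_j\big(m_i(y_j)\lambda_i(Y_{j,i}-w_i)+\zeta_{j,i}\big),$$

and $X_j,Y_j$ are convex combinations of $Z_1,\dots,Z_j$. Lemma 3 and Gronwall's inequality give the bound in (a) for $\max_{u\le t}|Z_{u,i}|$, and hence for $X$ and $Y$.

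The same argument works when $\lambda_i\tau_t$ is at most any fixed constant. In (b), we may therefore assume $s\ge8/\alpha$. By (6), $|P_{j,i}|\le2A_{j,i}/\alpha$. Then (8) and (9) give, for $s\le u\le t$,

$$A_{u,i}\le A_{s,i}+CL_i\sqrt{\lambda_iV_t}+\sum_{j=s}^{u-1}\frac{4}{\alpha j}A_{j+1,i}.$$

Absorbing the last summand and applying Gronwall's inequality proves (b). □

## B ORA-MUON: THE EXACT EXPONENT

### B.1 Short Windows

**Lemma 6 (No long stalls).** *Under ORA, for every $t$ there is a vector $\tilde y_t$ with $\|H\tilde y_t\|\le L^{11}/\sqrt t$ and*

$$\|y_t-\tilde y_t\|\le\frac CL\max_j\|P_j\|,\qquad \|y_t-\tilde y_t\|_H\le L^3\max_j\sqrt{\eta_j}+\frac{C}{L^4}\max_j\|P_j\|_H,$$

*where the maxima are over $t/2\le j\le t$.*

*Proof.* For $t<L^8$, take $\tilde y_t=y_t$ and use Lemma 4. Otherwise let $J=[t-\lfloor t/L^4\rfloor,\,t]$. For $[s,u]\subset J$, put $B=\max_{s\le j\le u}\|P_j\|$. Rule (3) gives $\sum_{j=s}^{u-1}\eta_j^2\le CB^2/L^4$. By (5) and (7)–(9),

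$$\|y_j-\Phi(s,j)y_s\|+\|x_j-x_s\|\le CB/L\qquad(s\le j\le u). \tag{10}$$

*The pending norm has no large interior peak.* By (10), $\alpha P_j$ is within $CB/L$ of $\Phi(s,j)y_s-x_s$. Each coordinate of the latter vector is monotone in $j$. Its square is therefore at most the sum of its squares at $j=s$ and $j=u$. This gives $B\le\sqrt2\max\{\|P_s\|,\|P_u\|\}+CB/L$, and hence

$$\max_{s\le j\le u}\|P_j\|\le2\max\{\|P_s\|,\|P_u\|\}. \tag{11}$$

*The pending norm is nearly constant on a long subinterval.* Let $j_0$ minimize $\|P_j\|$ on $J$. By (11), $\|P_j\|\le2\|P_{j'}\|$ whenever $j$ lies between $j_0$ and $j'$.

The longer side of $j_0$ in $J$ contains at least $L$ consecutive intervals of length $\lceil t/L^6\rceil$. Moving away from $j_0$, the norm cannot double across all of them, because it stays in $[T^{-C},T^C]$. Choose one such interval $[s,u]$ across which it does not double, and let $\rho$ be the norm at the endpoint nearer $j_0$. Then

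$$\rho/2\le\|P_j\|\le4\rho\qquad(s\le j\le u).$$

*A nearly constant norm forces a small gradient.* On this interval, (10) and $y_j=x_j+\alpha P_j$ give $\|y_s-\Phi(s,u)y_s\|\le C\rho$. Since $\|P_j\|\le L\sqrt j$, rule (3) gives $\eta_j\ge c\rho/(L\sqrt t)$, even when the cap is active. With $m_i\ge L^{-3}$,

$$\sum_{j=s}^{u-1}k_{j,i}\ge v_i:=c\lambda_i\rho\sqrt t/L^{10}.$$

Thus $\Phi_i(s,u)\le e^{-v_i}$, which implies $v_i\Phi_i(s,u)\le1-\Phi_i(s,u)$. Multiply by $|y_{s,i}|$ and take the Euclidean norm. The factor $\rho$ cancels, leaving

$$\|H\Phi(s,u)y_s\|\le CL^{10}/\sqrt t .$$

Set $\tilde y_t=\Phi(s,t)y_s$. The first claim follows from $\Phi_i(s,t)\le\Phi_i(s,u)$. The other two follow from (7)–(10) on $[s,t]$. □

### B.2 Proof of Theorem 1

**Step 1: the pending update.** Let $\Omega=\max_{t\le T}t^{1/2-\theta}\|P_t\|$, and let $t$ attain the maximum. We claim that $\Omega\le L^{C_1}$ for a sufficiently large constant $C_1\ge12$. Suppose not. The constants below do not depend on $C_1$. By (3),

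$$\eta_j\le C\Omega j^{\theta-1},\qquad \tau_j\le C\Omega(j-1)^\theta,\qquad V_t\le C\Omega^2(t^{2\theta-1}+\log T). \tag{12}$$

Split the coordinates at $\lambda=L^{12}/(\Omega t^\theta)$, which lies in $[T^{-2},1]$ by Lemma 4.

For the fast coordinates, Lemma 6 gives, for $u\le t$,

$$\|\Pi_\lambda^\perp y_u\|\le\frac{L^{11}}{\lambda\sqrt u}+\frac CL\Omega u^{\theta-1/2}\le\frac{C\Omega t^\theta}{L\sqrt u}.$$

Averaging with (6) gives the same bound for $x_t$, with $u=t$. Therefore

$$\|\Pi_\lambda^\perp P_t\|\le(C/L)\|P_t\|. \tag{13}$$

For the slow coordinates, (12) gives $\lambda\tau_s\le1$ at $s=\lceil tL^{-C}\rceil$. Lemma 5(b) and (7) yield

$$\|\Pi_\lambda A_t\|_H\le L^C\big(\lambda^{\gamma/2}+\lambda^{1-1/(2a)}\sqrt{V_t}\big). \tag{14}$$

Put $\delta=(1-1/a)/2$. In the first identity of (5), bound the mean by Lemma 1 and the noise by Lemma 3. Since $\sum_{j<t}(j/t)\eta_j^2\le C\|P_t\|^2$ and $\tau_t\le C\sqrt t\,\|P_t\|$, we obtain

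$$\begin{aligned}\frac{\|\Pi_\lambda P_t\|}{\|P_t\|}&\le C\sqrt{t\lambda}\,\|\Pi_\lambda A_t\|_H+L^C\lambda^\delta\\&\le L^C\big(\sqrt t\,\lambda^{1/(2\theta)}+\Omega t^\theta\lambda^{1+\delta}+\Omega\sqrt t\,\lambda^{1+\delta}+\lambda^\delta\big)\le L^C\Omega^{-\delta}.\end{aligned} \tag{15}$$

The last step substitutes $\lambda$. It uses $1/(2\theta)>\delta$ and $\theta(1+\delta)>1/2$, the second of which is equivalent to $b<2a$.

For large $C_1$, (13) and (15) give $\|P_t\|\le\frac12\|P_t\|$, a contradiction. Hence, for all $t\le T$,

$$\eta_t\le L^Ct^{-\nu},\qquad \tau_t\le L^C(t-1)^\theta,\qquad V_t\le L^C(t^{2\theta-1}+1). \tag{16}$$

**Step 2: the upper bound.** For any $t\le T$, take $\lambda=t^{-\theta}$, so that $\lambda^\gamma=t^{-\nu}$. Since $a>1$ and $\gamma<2-1/a$, there is $c_0=c_0(a,b)>0$ with

$$\lambda^{1-1/(2a)}\sqrt{V_t}\le L^Ct^{-\nu/2-c_0}. \tag{17}$$

By (16), the derivation of (14) applies again and gives $\|\Pi_\lambda y_t\|_H\le L^Ct^{-\nu/2}$. Also,

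$$\|\Pi_\lambda^\perp\tilde y_t\|_H\le\|H\tilde y_t\|/\sqrt\lambda\le L^{11}t^{-\nu/2}.$$

Let $M=\max_{t\le T}t^{\nu/2}\|y_t\|_H$. By (6), $\|x_t\|_H$ and $\|P_t\|_H$ are at most $CMt^{-\nu/2}$. The last bound of Lemma 6 and (16) now give $M\le L^C+CM/L^4$. Hence

$$\mathcal R(X_t)\le L^Ct^{-\nu}. \tag{18}$$

**Step 3: the lower bound.** Let $T/2\le t\le T$, and suppose that $\tau_t\le t^{\theta+e}$ for a real number $e$. Put $\lambda=t^{-\theta-e}/L$. Lemma 5(a) and (7) give

$$\|x_t\|_H\ge\|\Pi_\lambda w\|_H-\|\Pi_\lambda X_t\|_H\ge c\lambda^{\gamma/2}-L^C\lambda^{1-1/(2a)}\sqrt{V_t}.$$

When $\varepsilon$ and $|e|$ are small compared with $c_0$, (17) makes the second term negligible. Then

$$\mathcal R(X_t)\ge cL^{-\gamma}t^{-\nu-\gamma e}. \tag{19}$$

By (16), we may always take $e=C\varepsilon$, so $\mathcal R(X_t)\ge t^{-\nu-C\varepsilon}$. Taking $e=-C'\varepsilon$ with $C'$ large would make (19) contradict (18). Thus $\tau_t\ge t^{\theta-C'\varepsilon}$.

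The failure probabilities are summable along $T=2^k$. Applying the Borel–Cantelli lemma and letting $\varepsilon\downarrow0$ along a sequence proves all three claims. □

## C SF-MUON: PRESCRIBED LEARNING RATES

*Proof of Theorem 2.* Both schedules satisfy $\eta_t\le\eta_u\le(t/u)^g\eta_t$ for $u\le t$, and $\eta_t\le Ct^{-g}$. Consequently,

$$\tau_t\asymp t\eta_t\quad(t\ge2),\qquad V_t\le C(\log T+t\eta_t^2).$$

**Step 1: a bound before averaging.** We claim that

$$|x_{t,i}|+|y_{t,i}|\le L^CL_i\,e_i(t),\qquad e_i(t)=|w_i|\min\{1,(\lambda_it\eta_t)^{-1}\}+\sqrt{\eta_t}. \tag{20}$$

If $\lambda_it\eta_t\le L^5$, this follows from Lemma 5(b) with $s=\lceil tL^{-C}\rceil$, using $\lambda_i\le w_i^2$.

Otherwise $k_{j,i}\ge\alpha L^2/t$ for $j\le t$. Equations (8) and (9) with $s=\lceil t/2\rceil$ then give

$$|y_{t,i}|\le L^2L_i\sqrt{\eta_t}+\frac C{L^2}\max_{t/2\le u\le t}\big(|x_{u,i}|+|y_{u,i}|\big).$$

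Let $M_i=\max_t|y_{t,i}|/e_i(t)$. By (6), $|x_{t,i}|\le C(\log T)M_ie_i(t)$. Also $e_i(u)\le Ce_i(t)$ for $t/2\le u\le t$. The two cases together give $M_i\le L^CL_i+C(\log T)M_i/L^2$, which proves (20).

Summing (20) over coordinates gives $\|y_u\|_H^2\le L^C\big(\min\{1,(u\eta_u)^{-\gamma}\}+\eta_u\big)$. Write $\tau=\tau_T\asymp T^{1-g}$. Since $\gamma<2$,

$$\frac1T\sum_{u\le T}\|y_u\|_H^3\le L^C\big(\tau^{-\gamma/2}+\eta_T^{3/2}+T^{-1}\big). \tag{21}$$

**Step 2: averaging the learned coordinates.** Suppose $\lambda_i\tau>1$. The base recursion can be written as

$$m_i^0\lambda_iy_{u,i}=\frac{z_{u,i}-z_{u+1,i}}{\eta_u}-\zeta_{u,i}+\big(m_i^0-m_i(y_u)\big)\lambda_iy_{u,i}.$$

Multiply by $\omega_{u,T}$ and sum over $u$. The left side becomes $m_i^0\lambda_ix_{T,i}$. By (6), the weights $\omega_{u,T}/\eta_u$ are at most $C/\tau$, and their increments are at most $C/(Tu\eta_u)$.

Apply summation by parts and (20) to the first term, Lemma 3 to the second, and Lemma 1 to the third. This gives

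$$|x_{T,i}|\le L^C\Big(\frac{|w_i|+\sqrt{\eta_T}}{\lambda_i\tau}+\frac1{\sqrt{\lambda_iT}}\Big)+\frac CT\sum_{u\le T}\|y_u\|_H^2\,|y_{u,i}|.$$

There are at most $\tau^{1/a}$ such coordinates. Using (1), Minkowski's inequality and (21), their total risk is at most

$$L^C\big(\tau^{-\gamma}+\tau^{1/a}/T+\eta_T^3\big).$$

**Step 3: the remaining coordinates.** By Lemma 5(a) and (7), the coordinates with $\lambda_i\tau\le1$ contribute at most

$$L^C\big(\tau^{-\gamma}+\tau^{1/a-2}V_T\big)\le L^C\big(\tau^{-\gamma}+\tau^{1/a}/T\big).$$

Since $\varepsilon$ is arbitrary, this proves (4).

The stated choice of $g$ makes the first term of (4) the largest, with $\gamma(1-g)=\mu$. Finally, $\mu>\nu$ because $a+b-1$ exceeds both $b$ and $a+(b-1)/3$. □
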